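# A six-moment theorem for the covariance discriminative power of even kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\frac1pC)$ vectors with $n/p\to c_0$, and let $\tilde\Phi_{ij}=\sqrt p\,(x_i^Tx_j)^2\boldsymbol\delta_{i\ne j}$. The signed inner products determine the limiting spectrum of $C$. We ask how much of this spectrum survives squaring. For $c_0$ below a positive constant, we find the Hellinger distance between the laws of $\tilde\Phi$ under two well-conditioned covariances, up to constant factors and an error $O(p^{-1/2})$. It is governed by $\operatorname{tr}C^2,\dots,\operatorname{tr}C^6$ alone. The spectral moments of orders two to four can be estimated, those of orders five and six leave only a bounded amount of information, and everything else is invisible. The distance estimate also holds for the common part of the covariances in a Gaussian mixture. For $c_0>1$, in contrast, $\tilde\Phi$ determines the whole spectrum, although low-degree statistics still see nothing beyond the sixth moment.

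**MSC2020 subject classifications:** Primary 60B20, 62B15; secondary 62H30.

**Keywords and phrases:** Kernel random matrices, spectrum estimation, Hellinger distance, Gaussian calculus, genus expansion.

## 1. Introduction

**Motivation.** Kammoun and Couillet [15] study the clustering of Gaussian classes with very close covariances. They cancel the linear part of the kernel, which acts as noise, and are led to the matrix
$$\tilde\Phi=\sqrt p\,\big\{(x_i^Tx_j)^2\boldsymbol\delta_{i\ne j}\big\}_{i,j=1}^n .$$
The average covariance enters their analysis through remarkably few numbers. Its second spectral moment sets the width of the semicircle. Its fourth locates two possible non-informative spikes. Its third appears in the $p^{-1/2}$ correction to the Stieltjes transform.

This could reflect the precision of the analysis, or the fact that only spectral quantities are examined. Indeed, the inner products $x_i^Tx_j$ determine the entire population spectrum for every $c_0>0$ [9, 16], and $\tilde\Phi$ discards only their signs. We therefore ask: *which covariance matrices can be told apart by an arbitrary procedure that observes $\tilde\Phi$?*

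**Contributions and summary of the obtained results.** The answer is that the list of visible moments ends at the sixth.

- For small $c_0$, we determine the Hellinger distance between two laws of $\tilde\Phi$ (Theorem 1). Covariances whose moments of orders two to six agree give laws at total variation distance $O(p^{-1/2})$.
- In the same range, a spectral functional can be consistently estimated if and only if it depends only on the three moments that appear in [15] (Theorem 2).
- For $c_0>1$, the signs can be recovered and every continuous spectral functional can be estimated (Theorem 3).
- For every $c_0$, statistics built from submatrices of small logarithmic size see nothing beyond the sixth moment (Theorem 4).

**Related works.** The spectra of kernel matrices in this scaling are studied in [5, 10, 15]. Kong and Valiant [16] estimate every fixed population moment by averaging signed inner products along cycles.

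A separate literature compares Wishart matrices and random geometric graphs with models that have independent entries; see [4], and [3] for anisotropic data. Chételat and Wells [6] approximate the Wishart law beyond that range, for $n\le p^{1-\eta}$. The works closest in technique are those of Mao, Wu and Xu [17], Du, Mao, Sun, Wu and Xu [7, 8], and Huang and Li [13]. They expose one vertex at a time and keep posterior means instead of revealing the latent points, and we borrow this idea. In our problem both laws are far from product measures, and they must be compared with each other when $n\asymp p$. To our knowledge, no finite-moment theorem of this kind was known.

The genus expansion used below is classical. Summing its terms by comparison with a model of smaller dimension is an idea found in [1, 10]. The complexity of restoring the signs of a low-rank matrix is studied in [11].

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\tau_k(C)=\frac1p\operatorname{tr}C^k$. The operator norm is $\|\cdot\|$ and the $L^q$ norm is $\|\cdot\|_q$. The Hellinger distance $\mathrm{Hel}(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ dominates the total variation distance. The monic Hermite polynomials are $He_k$. The symbol $\mathbb E_J$ denotes expectation over the observations indexed by $J$. Constants $K$ may change from line to line, and $p$ is always sufficiently large.

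## 2. Assumptions and main results

The observations are independent and are assigned deterministically to $c$ classes. If observation $i$ is in class $a$, we put $C_{[i]}=C_a$ and assume
$$x_i\sim\mathcal N(0,p^{-1}C_{[i]}),\qquad C_a=\Gamma_a\oplus C .$$
The blocks $\Gamma_a\in\mathbb R^{p'\times p'}$ carry the class structure, while $C\in\mathbb R^{p\times p}$ is common to all classes.

**Assumption 1** (Growth rates). *The integer $c$ and the number $\theta\in(0,1)$ are fixed. As $p\to\infty$:*

*(i) $n/p\to c_0\in(0,\infty)$ and $0\le p'\le p$;*

*(ii) $\theta I\preceq C\preceq I$ and $0\preceq\Gamma_a\preceq I$.*

The choice $p'=O(\sqrt p)$ gives the class separation considered in [15]. We call $c=1$, $p'=0$ the *one-class model*. Let $P_C$ be the law of $\tilde\Phi$, with the classes and the $\Gamma_a$ held fixed. For two common blocks $C,C'$, set $\Delta_k=|\tau_k(C)-\tau_k(C')|$ and
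$$\Delta(C,C')=p\,\Delta_2+\sqrt p\,(\Delta_3+\Delta_4)+\Delta_5+\Delta_6 .$$

**Theorem 1** (Six moments). *There is $c_*=c_*(\theta)>0$ such that, if $c_0<c_*$ and Assumption 1 holds for $C$ and $C'$, then*
$$K^{-1}\min\{\Delta(C,C'),1\}-Kp^{-1}\ \le\ \mathrm{Hel}(P_C,P_{C'})\ \le\ K\big(\Delta(C,C')+p^{-1/2}\big),$$
*where $K=K(\theta,c,c_0)$. In particular, the total variation distance tends to zero if and only if $\Delta(C,C')\to0$.*

*Proof.* See Section 5.1. □

**Remark 1.** The number six has a geometric origin. A planar Wick diagram on $v$ observations has weight $p^{2-v}$, while an average over all $v$-tuples fluctuates at scale $p^{-v/2}$. Only $v\le4$ is therefore visible. The moment $\tau_k$ is carried by a face of length $k$, and faces of a loopless planar map have length at most $2v-2$. The difficulty is to show that this count governs all measurable statistics.

**Remark 2.** The error $p^{-1/2}$ is optimal. If $\Delta(C,C')=0$, then (2) and Lemma 5 below, applied to the star with four edges, give $\mathrm{Hel}(P_C,P_{C'})\ge K^{-1}\Delta_8\,p^{-1/2}$.

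Let $\psi$ be a weakly continuous real functional of probability measures on $[\theta,1]$. We call it *estimable* if some statistic of $\tilde\Phi$ converges in probability to $\psi(\nu)$ whenever the spectral measure of $C$ converges to $\nu$.

**Theorem 2.** *In the one-class model with $c_0<c_*$, the functional $\psi$ is estimable if and only if $\psi(\nu)$ depends only on $\int\lambda^k\nu(d\lambda)$ for $k=2,3,4$.*

*Proof.* See Section 5.2. □

Some restriction on $c_0$ is necessary.

**Theorem 3.** *In the one-class model with $c_0>1$, almost surely $\tilde\Phi$ determines $G=(x_i^Tx_j)_{i<j}$ up to the transformations $G_{ij}\mapsto s_0s_is_jG_{ij}$, where $s_0,\dots,s_n\in\{\pm1\}$. Every weakly continuous $\psi$ is then estimable.*

*Proof.* See Section 5.3. □

**Remark 3.** Our constant $c_*$ is small and is not optimized. We do not know where in $[c_*,1]$ the conclusion of Theorem 1 ceases to hold.

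## 3. Applications: clustering and testing with even kernels

If $f$ is even, the matrix $\{f(x_i^Tx_j)\boldsymbol\delta_{i\neq j}\}$ is a function of $\tilde\Phi$. Theorem 1 thus gives a universality statement for all methods based on such kernels, spectral or not.

**Corollary 1.** *In the setting of Theorem 1, consider any clustering rule that sees the data only through even kernels with the diagonal removed. Replacing $C$ by $C'$ changes its expected misclassification rate by at most $K(\Delta(C,C')+p^{-1/2})$.*

**An example.** Let $64$ divide $p$. Give $C$ the eigenvalues $\frac18,\frac38,\frac58,\frac78$ in proportions $1:21:35:7$. Give $C'$ the eigenvalues $\frac28,\frac48,\frac68,1$ in proportions $7:35:21:1$. The seventh finite difference annihilates polynomials of degree six, so $\Delta(C,C')=0$. The two spectra are disjoint, and signed $7$-cycles distinguish them consistently. For $c_0<c_*$, no test based on $\tilde\Phi$ does asymptotically better than guessing.

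**Local statistics.** At larger sample sizes, the same limitation persists for a wide class of statistics.

**Theorem 4.** *Consider the one-class model with arbitrary $c_0$, and suppose $\Delta(C,C')=0$. Let $Z$ be a sum of functions of $r\times r$ principal submatrices of $\tilde\Phi$, each square integrable under both laws, where $r\le\sqrt p$. Then*
$$|\mathbb E_CZ-\mathbb E_{C'}Z|^2\le\frac{K^r}{p}\big(\operatorname{var}_CZ+\operatorname{var}_{C'}Z\big).$$

*Proof.* See Appendix B. □

For $c_0>1$, the two matrices of the example can therefore be distinguished from $\tilde\Phi$. Yet no polynomial of degree $o(\log p)$ in its entries separates their means at the scale of its standard deviation.

## 4. Mathematical tools and preliminary results

The law $P_C$ depends only on the spectrum of $C$, so we take $C$ diagonal. In the proofs we allow its spectrum to lie in $[\theta/2,2]$. Put
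$$y_i=\sqrt p\,x_i,\qquad N_{ij}=\operatorname{tr}C_{[i]}C_{[j]}\asymp p,\qquad g_{ij}=y_i^Ty_j/\sqrt{N_{ij}} .$$
For $V\subset[n]$, let $\Pi_V$ be the conditional expectation given $(g_{ij}^2)_{i\ne j\in V}$.

### *4.1. Mathematical tools*

1. *Scores.* Let $C_t$ be a piecewise $\mathcal C^1$ path from $C$ to $C'$, and let $S_t$ be the score of the whole sample. The density $q_t$ of $\tilde\Phi$ satisfies $\partial_t\sqrt{q_t}=\frac12(\Pi_{[n]}S_t)\sqrt{q_t}$. Hence
$$\mathrm{Hel}(P_C,P_{C'})\le\frac12\int\|\Pi_{[n]}S_t\|_2\,dt. \tag{1}$$

2. *Means and variances.* If $\mathrm{Hel}(P,P')\le\frac12$, then
$$|\mathbb E_PZ-\mathbb E_{P'}Z|^2\le3\,\mathrm{Hel}(P,P')^2(\operatorname{var}_PZ+\operatorname{var}_{P'}Z). \tag{2}$$
This follows from Cauchy–Schwarz after centering $Z$ at the midpoint of its two means.

3. *Hypercontractivity* [14, Chapter 5]. A polynomial of degree at most $d$ in Gaussian variables satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$.

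4. *Reverse hypercontractivity* [2]. Let $U_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite polynomials of degree $d$ by $\rho^d$. If $\varphi>0$, $s>0$ and $\rho^2=1/(2+2s)$, then $\|U_\rho\varphi\|_{-s}\ge\|\varphi\|_{1/2}$.

5. *Steinitz's lemma* [12]. Vectors of norm at most one in $\mathbb R^d$ with sum zero can be ordered so that all partial sums have norm at most $d$.

6. *Zero patterns* [18]. Given $M$ complex polynomials of degree at most $d$ in $k$ variables, the set of those that vanish at a point takes at most $\binom{Md+k}{k}$ values as the point varies.

### *4.2. Preliminary results*

#### *4.2.1. Two reductions*

The first lemma reduces the perturbation of a whole class to that of a single observation.

**Lemma 1.** *Let $y_1,y_2,\dots$ be observations from one class, and let $S_i=S(y_i)$ be centered and square integrable. Let $\Pi^m$ denote conditioning on the kernel matrix of $y_1,\dots,y_m$ together with the observations of the other classes. For $k\le n$,*
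$$\Big\|\Pi^k\sum_{i\le k}S_i\Big\|_2^2\le6n\,\|\Pi^{2n}S_1\|_2^2 .$$

*Proof.* Set $I_m=\|\Pi^m\sum_{i\le m}S_i\|_2^2$ and $a_m=\|\Pi^mS_1\|_2^2$. Both sequences are nondecreasing, the first because $\Pi^mS_{m+1}=0$.

Fix $m\geq2$ and put $u_i=\Pi^mS_i$. Define $v_1$ like $u_1$ but with observation $2$ deleted, and define $v_2$ symmetrically. Independence gives $\mathbb E v_1u_2=\mathbb Ev_1S_2=0$, and likewise $\mathbb Eu_1v_2=0$. Given all observations except the first two, $v_1$ and $v_2$ are independent and identically distributed, so $\mathbb Ev_1v_2\ge0$. Therefore
$$\mathbb Eu_1u_2=\mathbb E(u_1-v_1)(u_2-v_2)-\mathbb Ev_1v_2\le a_m-a_{m-1}.$$
Thus $I_m\le ma_m+m^2(a_m-a_{m-1})$. It remains to choose $m\in(n,2n]$ with $a_m-a_{m-1}\le a_{2n}/n$. □

**Lemma 2.** *Two diagonal matrices $C,C'$ with spectra in $[\theta,1]$ are joined by a piecewise $\mathcal C^1$ diagonal path, with spectra in $[\theta/2,2]$, such that*
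$$\int\operatorname{tr}|\dot C_t|\,dt\le Kp,\qquad\int|\dot\tau_2|\,dt=\Delta_2,\qquad\int|\dot\tau_k|\,dt\le\Delta_k+\frac Kp\quad(3\le k\le6).$$

*Proof.* See Appendix A.1. □

#### *4.2.2. Diagrams*

A *strand* is an edge between two distinct vertices, and parallel strands are distinguishable. A *diagram* $\pi$ on a set $\mathcal E$ of strands is a perfect matching, at each vertex, of the strands that end there. The matched pairs are its *corners*. Following strands through corners splits $\mathcal E$ into cycles, called *faces*.

By Wick's formula, $\mathbb E\prod_{e\in\mathcal E}g_e$ is the sum over diagrams of the product of their face weights. A face through $i_1,\dots,i_k$ has weight $\operatorname{tr}(C_{[i_1]}\cdots C_{[i_k]})\prod_eN_e^{-1/2}$, of modulus at most $K^kp^{1-k/2}$. Accordingly, we define
$$\operatorname{cost}(\pi)=\sum_{\text{faces}}\big(\tfrac12\,\text{length}-1\big).$$

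If $\mathcal E$ has $m_{ij}$ strands between $i$ and $j$, put $He_{\mathcal E}=\prod_{i<j}He_{m_{ij}}(g_{ij})$. A face of length two has weight exactly one. Moreover, $He_m(g)$ is the sum of $(-1)^kg^{m-2k}$ over all choices of $k\ge0$ disjoint pairs among $m$ strands. By inclusion–exclusion, *replacing a monomial by a Hermite polynomial deletes exactly the diagrams in which two of its strands form a face*.

Suppose parallel strands are grouped in pairs, called *ribbons*. View each face as a polygon, and glue the two strands of each ribbon, respecting their endpoints. This produces closed surfaces, which we call *components*. The cost of a component $\Sigma$ is its number of ribbons minus its number of faces, so it is a nonnegative integer. Its Euler characteristic is at most two. Hence, if $\Sigma$ visits $v(\Sigma)$ distinct vertices,
$$\operatorname{cost}(\Sigma)\ge v(\Sigma)-2. \tag{3}$$

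Now let $1\in J\subset[n]$, with $r=|J|\le4$. Let $H$ be a loopless multigraph with $m=|H|\ge1$ edges, each of which meets $J$. Denote by $U$ the set of endpoints outside $J$, and put $u=|U|$ and $(2H)!=\prod_{i<j}(2H_{ij})!$. The set $\mathcal E(H)$ has two strands for each edge of $H$.

The *double* of $(J,H)$ consists of $\mathcal E(H)$ and a second copy of it. In the second copy, each $j\in J$ is replaced by a new vertex $j'\in J'$ carrying an independent copy of $y_j$. The set $U$ is shared.

Take a diagram on the double and any choice of ribbons. A component $\Sigma$ is *one-sided* if its ribbons belong to a single copy, and *two-sided* otherwise. If it visits $t$ vertices of $U$, define its *excess* by
$$x(\Sigma)=\begin{cases}\operatorname{cost}(\Sigma)-t/2&\text{if }\Sigma\text{ is one-sided},\\ \operatorname{cost}(\Sigma)-t&\text{if }\Sigma\text{ is two-sided}.\end{cases}$$
Every vertex of $U$ is visited in both copies, so
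$$\operatorname{cost}(\pi)\ge u+\sum_\Sigma x(\Sigma). \tag{4}$$
A two-sided component visits $j\ge2$ vertices of $J\cup J'$, and (3) gives
$$x(\Sigma)\ge j-2. \tag{5}$$
A one-sided component without faces of length two has cost at least $\max(1,t-1)\ge t/2$. Thus *every component without faces of length two has nonnegative excess*.

For $\gamma\in\{-1,0,1,2,3\}$, call a diagram *$\gamma$-admissible* if it has at most two faces of length two and its cost is at least $u+r-1+\gamma$.

**Lemma 3.** *For every $R\ge1$ there are $\epsilon,K>0$, depending only on $R$, such that for $n\le\epsilon p$,*
$$\sum_{(J,H):\,|H|\le40n}\frac{R^{|H|}}{(2H)!}\sum_{\pi\ \gamma\text{-admissible}}p^{-\operatorname{cost}(\pi)}\le Kp^{-\gamma}.$$

*Proof.* See Appendix A.2. □

#### *4.2.3. Removing one observation*

Let $i\in V\subset[n]$ and $W=V\setminus\{i\}$. For $\alpha\in\mathbb N^W$, put
$$h_\alpha=\prod_{k\in W}\frac{He_{2\alpha_k}(g_{ik})}{\sqrt{(2\alpha_k)!}} .$$
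The next inequality keeps a conditional expectation on its right side, so it can be iterated.

**Lemma 4.** *There is $K=K(\theta)$ such that the following holds for every sufficiently small $\epsilon$ and $n=\lfloor\epsilon p\rfloor$. Let $2\le q\le16$ and $n\le M\le27n$. If $f$ is a polynomial of degree at most $M$ in $(y_k)_{k\in V}$, then*
$$\|\Pi_Vf\|_q^2\le\sum_{|\alpha|\le M}K^{1+|\alpha|}\,\big\|\Pi_W\mathbb E_i[fh_\alpha]\big\|_{2q}^2+e^{-n}\|f\|_2^2 .$$

*Proof.* See Appendix A.3. □

#### *4.2.4. Subgraph statistics*

Take a largest class $a$ and put $t_k=\operatorname{tr}C_a^k$. For a fixed connected simple graph $F$, let $Z_F$ be the average of $\prod_e(g_e^2-1)$ over all copies of $F$ within this class.

**Lemma 5.** *If $F$ has $v$ vertices, then $\operatorname{var}Z_F\le Kp^{-v}$. The means are as follows.*

| $F$ | $\mathbb EZ_F$ |
|---|---|
| edge | $0$ |
| star with two edges | $2t_4/t_2^2$ |
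| star with three edges | $8t_6/t_2^3$ |
| star with four edges | $(12t_4^2+48t_8)/t_2^4$ |
| triangle | $(4t_3^2+16t_6)/t_2^3$ |
| triangle with a pendant edge | $(16t_3t_5+8t_4^2+64t_8)/t_2^4$ |

*Proof.* See Appendix A.4. □

## 5. Proof of the main results

### *5.1. Proof of Theorem 1*

Let $B$ be a diagonal $p\times p$ matrix, and put $\beta_k=\frac1p\operatorname{tr}BC^{k-1}$ and $\beta_*=\frac1p\operatorname{tr}|B|$. Let $S_i$ be the score of $y_i$ for the perturbation $C+tB$. It is a centered quadratic polynomial. For every polynomial $\varphi$,
$$\mathbb E_i[S_i\varphi]=\tfrac12\mathbb E_i\operatorname{tr}\big((0\oplus B)\nabla_i^2\varphi\big),\qquad\|S_i\|_2^2=\tfrac12\operatorname{tr}(BC^{-1})^2\le Kp^2\beta_*^2. \tag{6}$$
The upper bound rests on the following estimate, proved in Steps 1 and 2.

**Proposition 1.** *There are $\epsilon,K>0$, depending only on $\theta$, such that for $n\le\epsilon p$ and any assignment of classes,*
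$$\|\Pi_{[n]}S_1\|_2^2\le K\Big(p\beta_2^2+\beta_3^2+\beta_4^2+\frac{\beta_5^2+\beta_6^2}{p}+\frac{\beta_*^2}{p^2}\Big).$$

The left side increases when observations are added, so we take $n=\lfloor\epsilon p\rfloor$. The constants $K$ in Steps 1 and 2 do not depend on $\epsilon$.

#### *5.1.1. Step 1: Exploring the face that carries $B$*

We remove up to four observations, in the order in which the face containing $B$ meets them.

A *walk* is a sequence $w=(v_0,\dots,v_k)$, with $k\ge2$ and $v_1=1$, declared to be of one of two types. Write $N_w=\prod_tN_{v_{t-1}v_t}$.

- An *open* walk has $J=\{v_1,\dots,v_{k-1}\}$ and a *tip* $v_k\notin J$. Its value is $[w]=N_w^{-1/2}\,y_{v_0}^T(0\oplus BC^{k-2})y_{v_k}$.
- A *closed* walk has $v_k=v_0$ and $J=\{v_1,\dots,v_k\}$. Its value is $[w]=N_w^{-1/2}\operatorname{tr}BC^{k-1}$.

A *state* $\sigma=(H,w)$ consists of a multigraph $H$ and a walk $w$ in it, such that every edge of $H$ meets $J$. A *trail* $T$ along $w$ is a sequence of distinct strands of $\mathcal E(H)$ realizing the steps of $w$. Define
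$$f_\sigma=\frac1{2\sqrt{(2H)!}}\sum_{T\text{ along }w}\mathbb E_J\big[[w]\,He_{\mathcal E(H)\setminus T}\big].$$
This is a polynomial of degree at most $2|H|$ in the observations outside $J$. Given $J$ and $H$ with $|J|\le4$, at most $K^{|H|}$ walks admit a trail, because $k\le2|H|$ and the inner vertices lie in $J$. We also introduce a root state, with $J=\emptyset$, $H=0$, tip $1$ and $f_\sigma=S_1$.

Let $\sigma$ be the root or an open state, with tip $i$. Regard $\alpha\in\mathbb N^{[n]\setminus(J\cup\{i\})}$ as a multigraph of edges at $i$. We claim that
$$\mathbb E_i[f_\sigma h_\alpha]=\sum_{w'}f_{(H+\alpha,\,w')}, \tag{7}$$
where $w'$ runs over the walks that extend or close $w$ and whose set $J$ is $J\cup\{i\}$.

Since $He_m'=mHe_{m-1}$, we have
$$\nabla_jHe_{\mathcal E}=\sum_{e=\{j,l\}\in\mathcal E}N_e^{-1/2}\,y_l\,He_{\mathcal E\setminus e}.$$
For the root, (7) follows from this identity and (6). Otherwise, note that $H$ and $\alpha$ have disjoint supports, and integrate by parts in the last factor $y_{v_k}$ of $[w]$. If the derivative falls on the Hermite product, the trail gains one strand and the matrix gains one factor $C$. If $v_k=v_0$, the derivative can also fall on $y_{v_0}$, which closes the walk. Repeat while the walk is not closed and its last vertex lies in $J\cup\{i\}$. This proves (7).

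Apply Lemma 4 at the tip, and then use (7) and Cauchy–Schwarz over $w'$. Start from the root, and use successively
$$(q,M)=(2,n),\ (4,3n),\ (8,9n),\ (16,27n).$$
Stop at a state if it is closed or if $|J|=4$, and call such states *terminal*. After $r$ removals we have $|H|\le(3^r-1)n/2$. The degree condition of Lemma 4 therefore holds at each stage, and $|H|\le40n$ throughout.

At a terminal state, drop the conditional expectation and use hypercontractivity to return to the $L^2$ norm. Each state has a unique history, which can be read from the first visits of $v_1,v_2,\dots$. We obtain
$$\|\Pi_{[n]}S_1\|_2^2\le\sum_{\sigma\text{ terminal}}K^{|H|}\|f_\sigma\|_2^2+e^{-n}\sum_{\sigma\text{ not terminal}}K^{|H|}\|f_\sigma\|_2^2. \tag{8}$$

#### *5.1.2. Step 2: The cost of an explored face*

Expand $4(2H)!\,\|f_\sigma\|_2^2$ by Wick's formula on the double of $(J,H)$. The result is a sum over two trails, one in each copy, and over the diagrams containing their corners. At the first corner of each trail, which we call its *mark*, the covariance is replaced by $0\oplus B$.

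Faces without a mark have length at least three. A trail is determined by the diagram and its first strand, so each diagram occurs at most $(2m)^2$ times, where $m=|H|$. The modulus of its weight is at most $K^mp^{-\operatorname{cost}(\pi)}$ times the factor in the table below. We claim that it is $\gamma$-admissible for the stated $\gamma$.

| Walk | Factor | $\gamma$ |
|---|---|---|
| closed, of length $k$ | $\beta_k^2$ | $\min(\lceil k/2\rceil-2,\,2)$ |
| open, marks on different faces | $\beta_*^2$ | $r-2$ |
| open, marks on the same face | $p\beta_*^2$ | $r-1$ |

The last factor comes from $|\operatorname{tr}B^2C^j|\le2^jp^2\beta_*^2$.

To prove the claim, choose the ribbons arbitrarily, with one exception. If $w$ is closed and $r=2$, each trail consists of an even number of parallel strands, and we pair these among themselves. The two marks then lie in separate one-sided components.

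Unmarked components have nonnegative excess. By (4), it suffices to show that the marked components have total excess at least $r-1+\gamma$. Observe that the component of the first mark visits all of $J$, and that of the second visits all of $J'$.

*Both marks lie in one component.* By (5), its excess is at least $2r-2$. This suffices because $\gamma\le r-1$; for a closed walk we use that $r\ge3$ in this case.

*The marks lie in different components.* We show that each of them satisfies $2x(\Sigma)\ge r-1+\gamma$. If $\Sigma$ is two-sided, it visits at least $r+1$ vertices of $J\cup J'$. Then $2x(\Sigma)\ge2r-2$ by (5), which suffices as before.

Suppose now that $\Sigma$ is one-sided and visits $t$ vertices of $U$. By (3), $\operatorname{cost}(\Sigma)\ge r+t-2$. For an open walk the tip gives $t\ge1$, so
$$2x(\Sigma)\ge2r-4+t\ge(r-1)+(r-2).$$
For a closed walk, $\Sigma$ contains a face of length $k$. Its cost is an integer, and hence is at least $\lceil k/2\rceil-1$. Therefore
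$$2x(\Sigma)=\operatorname{cost}(\Sigma)+\big(\operatorname{cost}(\Sigma)-t\big)\ge(r-1)+\lceil k/2\rceil-2 .$$
This proves the claim.

We now apply Lemma 3 to (8). Up to constants:

- closed walks of length $2$ contribute $p\beta_2^2$;
- closed walks of lengths $3$ and $4$ contribute $\beta_3^2+\beta_4^2$;
- closed walks of lengths $5$ and $6$ contribute $(\beta_5^2+\beta_6^2)/p$;
- longer closed walks contribute $\beta_*^2/p^2$, since $|\beta_k|\le4^m\beta_*$;
- open walks with $|J|=r$ contribute $p^{2-r}\beta_*^2$, which is $\beta_*^2/p^2$ when they are terminal.

By the last item and (6), the second term of (8) is at most $Ke^{-n}p^2\beta_*^2$. This proves Proposition 1. □

#### *5.1.3. Step 3: The upper bound*

Set $c_*=\epsilon/3$. Along a path take $B=\dot C_t$, so that $\beta_k=\dot\tau_k/k$. Apply Lemma 1 to each class, and then Proposition 1 to samples of size at most $3n$. This gives
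$$\Big\|\Pi_{[n]}\sum_iS_i\Big\|_2\le K\Big(p|\dot\tau_2|+\sqrt p\,(|\dot\tau_3|+|\dot\tau_4|)+|\dot\tau_5|+|\dot\tau_6|+p^{-3/2}\operatorname{tr}|\dot C_t|\Big). \tag{9}$$
Integrating along the path of Lemma 2 and using (1) proves the upper bound.

#### *5.1.4. Step 4: The lower bound*

Write $\eta=\mathrm{Hel}(P_C,P_{C'})$. We may assume that $\eta$ is below a small constant. Apply (2) and Lemma 5 to the average of $(y_i^Ty_j)^2/p$ over pairs in the largest class. Its mean is $t_2/p$ and its variance is $O(p^{-2})$, so $p\Delta_2\le K\eta$.

Rescale $C'$ by a factor $1+O(\eta/p)$ so that its second moment equals that of $C$. This changes $\Delta(C,C')$ by $O(\eta)$. By (1) and (9), it also changes the Hellinger distance by $O(\eta)$. We may thus assume $\Delta_2=0$, so that each $Z_F$ is the same statistic under both laws.

Now apply (2) and Lemma 5 repeatedly, recalling that $t_k=\operatorname{tr}\Gamma_a^k+p\tau_k\asymp p$. The stars with two and three edges give $\sqrt p\,\Delta_4+\Delta_6\le K\eta$. The triangle then gives $\sqrt p\,\Delta_3\le K\eta$. Finally, the triangle with a pendant edge gives $\Delta_5\le K(\eta+p^{-1})$. This completes the proof of Theorem 1. □

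### *5.2. Proof of Theorem 2*

**Sufficiency.** We have $\sqrt p\,\tilde\Phi_{ij}=\tau_2g_{ij}^2$. By Lemma 5, the average $\hat\tau_2$ of these numbers equals $\tau_2(1+\zeta)$, where $\zeta=O_P(1/p)$. Define $\hat Z_F$ like $Z_F$, with $g_{ij}^2$ replaced by $\sqrt p\,\tilde\Phi_{ij}/\hat\tau_2$. For the two-edge star $\vee$ and the triangle $\triangle$,
$$\hat Z_\vee=\frac{Z_\vee-\zeta^2}{(1+\zeta)^2},\qquad\hat Z_\triangle=\frac{Z_\triangle-3\zeta Z_\vee+2\zeta^3}{(1+\zeta)^3}.$$
Lemma 5 gives
$$p\hat Z_\vee=2\tau_4/\tau_2^2+O_P(p^{-1/2}),\qquad p\hat Z_\triangle=4\tau_3^2/\tau_2^3+O_P(p^{-1/2}).$$
Thus $\tau_2,\tau_3,\tau_4$ are estimable. By compactness, a continuous $\psi$ that depends only on these moments is a continuous function of them.

**Necessity.** Let $\psi$ be estimable, and let $\nu,\nu'$ share their moments of orders two to four. By subdividing the segment between them, we may assume that their fifth and sixth moments differ by less than any prescribed constant.

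Choose the eigenvalues of $C$ and $C'$ at the quantiles of $\nu$ and $\nu'$. Their moments are then correct up to $O(1/p)$. Shrink the matrix with the larger $\tau_2$ towards $\theta I$ until $\Delta_2=0$. This changes each fixed moment by $O(1/p)$. Theorem 1 now gives $\mathrm{Hel}(P_C,P_{C'})\le\frac12$. A statistic cannot converge to different constants under these two sequences, so $\psi(\nu)=\psi(\nu')$. □

### *5.3. Proof of Theorem 3*

Let $\mathcal V_n$ be the Zariski closure of $\{(z_i^Tz_j)_{i<j}:z_1,\dots,z_n\in\mathbb C^p\}$. It is irreducible. Let $\mathcal S$ be the group of sign arrays $s=(s_{ij})$ whose entrywise action preserves $\mathcal V_n$. This group is invariant under permutations of $[n]$.

Suppose that $s\odot G\in\mathcal V_n$ with positive probability. The data have a density, so every equation of $\mathcal V_n$ holds identically at $s\odot G$. Hence $s\in\mathcal S$. It therefore suffices to show that every $s\in\mathcal S$ has the form $s_{ij}=s_0s_is_j$.

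Suppose that some $s\in\mathcal S$ has $s_{ik}s_{il}s_{jk}s_{jl}=-1$ for distinct $i,j,k,l$. Multiply its four images under the group generated by the transpositions $(ij)$ and $(kl)$. The product flips exactly these four entries. Permuting and deleting two vertices, we find that $\mathcal V_{n-2}$ is invariant under every single flip, and hence under all flips.

The arrays $(z_i^Tz_j)$ with nonzero entries and linearly independent $z_1,\dots,z_p$ form a dense constructible subset of $\mathcal V_{n-2}$. So there is an array $w$ all of whose flips belong to this subset. For $d\in\mathbb C^p$, let $W(d)$ be the symmetric matrix with diagonal $d$ and off-diagonal entries $w_{kl}$, where $k,l\le p$. For $p<i<j\le n-2$, put $w_i=(w_{ki})_{k\le p}$ and
$$F_{ij}(d)=w_i^T\operatorname{adj}(W(d))\,w_j-w_{ij}\det W(d).$$
These are $M=\binom{n-2-p}2\asymp p^2$ polynomials of degree at most $p$.

Let $s$ flip any subset of these $M$ entries. Write $s\odot w=(z_i^Tz_j)$ and take $d_k=z_k^Tz_k$. Then $W(d)$ is invertible and $z_i^Tz_j=w_i^TW(d)^{-1}w_j$, so
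$$F_{ij}(d)=(s_{ij}-1)\,w_{ij}\det W(d).$$
All $2^M$ zero patterns therefore occur. This contradicts the bound $\binom{Mp+p}p\le(e(M+1))^p$.

Thus every $s\in\mathcal S$ has product one on every $4$-cycle. Multiply it by an array $(s_is_j)$ so that $s_{1j}=1$ for all $j$. The cycle $1,j,k,l$ then gives $s_{jk}=s_{kl}$, so the remaining entries are all equal. This is the required form.

Finally, for fixed $k\ge2$, the average of $p^{k-1}G_{i_1i_2}\cdots G_{i_ki_1}$ over $i_1<\dots<i_k$ consistently estimates $\tau_k>0$ when $n\asymp p$ [16, Theorem 1]. Its absolute value is unaffected by the remaining sign ambiguity. The moments of orders $k\ge2$ determine a probability measure on $[\theta,1]$, so a minimum-distance estimator recovers $\nu$, and hence $\psi(\nu)$. □

## Appendix A. Proof of the preliminary results

### *A.1. Proof of Lemma 2*

Let $\Lambda(\lambda)=(\lambda^2,\dots,\lambda^6)$, and fix distinct $b_1,\dots,b_5\in(\theta,1)$. By the Vandermonde formula, the map $\Psi(b)=\sum_j\Lambda(b_j)$ has an invertible Jacobian at $b$. It therefore has a smooth local inverse. Fix a large integer $L$.

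First move $5L$ eigenvalues of $C$ linearly to $b_1,\dots,b_5$, with $L$ copies of each. At the same time, multiply the other eigenvalues by the common factor $1+O(1/p)$ that keeps $\tau_2$ constant. This path has $\int\operatorname{tr}|\dot C_t|\,dt=O(1)$. Do the same for $C'$. It remains to join the two resulting matrices.

Let $\lambda_j$ and $\lambda_j'$, for $j\le p-5L$, be their other eigenvalues. Put $v_j=\Lambda(\lambda_j')-\Lambda(\lambda_j)$, and let $\bar v$ be the average of the $v_j$. By Steinitz's lemma, we may order the indices so that the partial sums of $v_j-\bar v$ are bounded by an absolute constant. During the time interval $[j-1,j]$, move $\lambda_j$ linearly to $\lambda'_j$. The function
$$D(t)=\sum_j\big(\Lambda(\lambda_j(t))-\Lambda(\lambda_j)\big)-t\bar v$$
vanishes at both ends. It and its derivative are bounded by absolute constants.

For $L$ large enough, we can place the five reserved groups at $\Psi^{-1}(\Psi(b)-D(t)/L)$. Then $\tau_2,\dots,\tau_6$ are affine in $t$, and $\operatorname{tr}|\dot C_t|\le K$ on an interval of length at most $p$. □

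### *A.2. Proof of Lemma 3*

Fix $(J,H)$. Attach independent standard Gaussian vectors $z_i\in\mathbb R^m$ to the vertices of the double, and put $a_{ij}=(z_i^Tz_j)^2/m$. Write $H!=\prod H_{ij}!$. Wick's formula, Cauchy–Schwarz and the multinomial theorem give
$$\sum_{\text{all }\pi}m^{-\operatorname{cost}(\pi)}\le\mathbb E\prod a_{ij}^{2H_{ij}}\le\Big(\frac{H!}{m!}\Big)^2\,\mathbb E\Big(\sum_{H_{ij}>0}a_{ij}\Big)^{2m}.$$
Let $Z$ have the columns $z_i$, $i\in J\cup U$, of which there are at most $m+4$. Every edge meets $J$, so the inner sum is at most $4\|Z\|^4/m$. Since $\mathbb E\|Z\|^{8m}\le(Km)^{4m}$, we get
$$\sum_{\text{all }\pi}m^{-\operatorname{cost}(\pi)}\le K^m(2H)! . \tag{10}$$

Given $m,r,u$, there are at most $K^mn^{r-1+u}/u!$ pairs $(J,H)$. Indeed, once the vertices are chosen, the $m$ edges are distributed among at most $4(m+4)$ pairs.

Let $\kappa$ be the cost of an admissible diagram. Since $\kappa\ge u+r-1+\gamma$ and $m\le40\epsilon p$,
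$$\frac{n^{r-1+u}}{u!}\Big(\frac mp\Big)^\kappa\le\frac{m^{u+r-1+\gamma}}{u!}\,p^{-\gamma}(40\epsilon)^{\kappa-\gamma}\le K^mp^{-\gamma}(40\epsilon)^{\kappa-\gamma}.$$
The double has $4m$ strands, and a face of length $k\ge3$ costs at least $k/6$. Hence $\kappa\ge(2m-2)/3$, and so $\kappa-\gamma\ge\max(0,2m/3-4)$. Together with (10), this bounds the sum in the lemma by
$$p^{-\gamma}\sum_{m\ge1}(KR)^m(40\epsilon)^{\max(0,\,2m/3-4)} .$$
For small $\epsilon$, the series is bounded by a constant depending only on $R$. □

### *A.3. Proof of Lemma 4*

Given $y_W=(y_k)_{k\in W}$, write $y_i=C_{[i]}^{1/2}z$ and $g=(g_{ik})_{k\in W}=Lz$, with $z$ standard Gaussian. The matrix $LL^T=I+A$ is almost surely invertible.

For a unit vector $v$, the quantity $v^T(I+A)v$ is the squared norm of $C_{[i]}^{1/2}\sum_kv_kN_{ik}^{-1/2}y_k$. This Gaussian vector has a covariance of trace one and norm at most $K/p$. Bernstein's inequality and a net argument give
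$$\mathbb P(\|A\|>t)\le2\cdot9^n\exp\big(-p\min(t,t^2)/K\big).$$
In particular, $\mathbb E(1+\|A\|)^j\le K^j$ for $1\le j\le p$.

Let $\mathcal G=\{\|A\|\le\delta\}$. We choose $\delta$ small first, and then $\epsilon$. The second choice makes $\mathbb P(\mathcal G^c)\le e^{-Rn}$ for any prescribed $R$. The constants $K$ below depend on neither choice.

Let $\mu$ be the standard Gaussian law on $\mathbb R^W$, and let $\mathbb Q$ be the product of the law of $y_W$ with $\mu$. Let $\ell_f$ be the density of the signed measure $\mathbb E_i[f\mathbf 1_{g\in\cdot}]$ with respect to $\mu$, averaged over all sign changes of the coordinates. On $\mathcal G$ it belongs to $L^2(\mu)$, and
$$\ell_f=\sum_\alpha f_\alpha h_\alpha,\qquad f_\alpha=\mathbb E_i[fh_\alpha].$$
Denote by $\ell_f^M$ the partial sum over $|\alpha|\le M$, which is defined for every $y_W$.

**Decay of the coefficients.** Put $e_d^2=\sum_{|b|=d}\mathbb E_i[fHe_b(g)]^2/b!$, where $b$ ranges over multi-indices. Equip polynomials in $t$ with the norm $\|\sum a_bt^b\|_*^2=\sum b!\,a_b^2$. Then $e_d$ is the norm of the degree-$d$ part of
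$$\mathbb E_i\big[fe^{t^Tg-|t|^2/2}\big]=e^{t^TAt/2}\,\mathbb E_if(z+L^Tt).$$

A homogeneous polynomial of degree $k$ with symmetric tensor $T$ has squared norm $k!\,|T|^2$. The norm is therefore orthogonally invariant, and $\|PQ\|_*^2\le2^d\|P\|_*^2\|Q\|_*^2$ for homogeneous $P,Q$ of total degree $d$.

Since $\mathbb E He_b(z+x)=x^b$, the degree-$k$ part of the second factor has norm at most $\|L\|^k(\mathbb E_if^2)^{1/2}$. It vanishes for $k>M$. Diagonalizing $A$, we see that the squared norm of the degree-$2j$ part of the first factor is the coefficient of $s^j$ in $\det(I-sA^2)^{-1/2}$. This is at most $2^{n+j}\|A\|^{2j}$. Consequently,
$$e_d\le2^nK^d(\mathbb E_if^2)^{1/2}\times\begin{cases}(1+\|A\|)^{d/2}&\text{always},\\ \delta^{d/4}&\text{on }\mathcal G,\text{ if }d>2M.\end{cases} \tag{11}$$

**Truncation.** Use (11), with hypercontractivity under $\mu$ and for $f$. On $\mathcal G$, the $L^{2q}(\mathbb Q)$ norm of $\ell_f-\ell_f^M$ is at most
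$$2^nK^M\sum_{d>2M}(K\delta^{1/4})^d\,\|f\|_2 .$$
On $\mathcal G^c$, Hölder's inequality and the moment bound for $\|A\|$ show that the norm of $\ell_f^M$ is at most $\mathbb P(\mathcal G^c)^{1/(4q)}K^M\|f\|_2$. Since $n\le M\le27n$, our choices of $\delta$ and $\epsilon$ give
$$\|\mathbf 1_{\mathcal G}\ell_f-\ell_f^M\|_{L^{2q}(\mathbb Q)}\le e^{-n}\|f\|_2. \tag{12}$$

**Negative moments.** Let $s=2q-2$ and $\rho^2=1/(2+2s)$, and take $\delta<\rho^2$. On $\mathcal G$ we have $\ell_1=U_\rho\varphi$, where $\varphi$ is the sign-averaged density of $\mathcal N(0,I+A/\rho^2)$ with respect to $\mu$. By Hölder's inequality, $1=\|\varphi\|_1\le\|\varphi\|_{1/2}^{1/3}\|\varphi\|_2^{2/3}$. Reverse hypercontractivity then gives
$$\Big(\int\ell_1^{-s}d\mu\Big)^{1/s}\le\|\varphi\|_2^2\le1+\sum_{|\alpha|\le n}\rho^{-4|\alpha|}(\mathbb E_ih_\alpha)^2,$$
where the tail was bounded by (11) with $f=1$ and $M=n$.

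By hypercontractivity, the $L^s$ norm of the last sum is at most $\sum_{|\alpha|\le n}K^{|\alpha|}\|\mathbb E_ih_\alpha\|_2^2$. For $\alpha\ne0$, expand $\|\mathbb E_ih_\alpha\|_2^2$ on the double with $J=\{i\}$ and $H=\alpha$. Its diagrams have no face of length two, so they are $0$-admissible by (4). Lemma 3, with $i$ in place of $1$, yields
$$\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G}\,\ell_1^{-s}]\le K. \tag{13}$$

**Concluding.** Let $\mathcal G'=\{\Pi_W\mathbf 1_{\mathcal G}\ge\frac12\}$, so that $\mathbb P(\mathcal G'^c)\le2\mathbb P(\mathcal G^c)$. By Hölder's inequality and hypercontractivity, replacing $f$ by $f\mathbf 1_{\mathcal G\cap\mathcal G'}$ changes $\|\Pi_Vf\|_q$ by at most $e^{-n}\|f\|_2$.

Let $\Pi_W$ act at fixed $g$, and put $D=\Pi_W\ell_1$. This is the density of the law of the kernel matrix on $V$ with respect to its law under $\mathbb Q$. Bayes' formula gives
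$$\Pi_V(f\mathbf 1_{\mathcal G\cap\mathcal G'})=\mathbf 1_{\mathcal G'}\,\Pi_W(\mathbf 1_{\mathcal G}\ell_f)/D .$$
On $\mathcal G'$, Jensen's inequality gives $D^{-s}\le2^{s+1}\Pi_W(\mathbf 1_{\mathcal G}\ell_1^{-s})$. Hence, by Cauchy–Schwarz and (13),
$$\|\Pi_V(f\mathbf 1_{\mathcal G\cap\mathcal G'})\|_q^q=\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal G'}|\Pi_W(\mathbf 1_{\mathcal G}\ell_f)|^qD^{1-q}\big]\le K\|\Pi_W(\mathbf 1_{\mathcal G}\ell_f)\|_{L^{2q}(\mathbb Q)}^q .$$
Use (12) to replace $\mathbf 1_{\mathcal G}\ell_f$ by $\ell_f^M$. Hypercontractivity under $\mu$, followed by Minkowski's inequality, gives
$$\|\Pi_W\ell_f^M\|^2_{L^{2q}(\mathbb Q)}\le\sum_{|\alpha|\le M}K^{1+|\alpha|}\|\Pi_Wf_\alpha\|_{2q}^2 .$$
The squared errors add up to at most $Ke^{-2n}\|f\|_2^2\le e^{-n}\|f\|_2^2$. □

### *A.4. Proof of Lemma 5*

**Means.** Let $Y=y_1^TC_ay_1/t_2-1$. Integrating a leaf attached to vertex $1$ produces a factor $Y$. The cumulants of $Y$ of order $j\ge2$ are $2^{j-1}(j-1)!\,t_{2j}/t_2^j$, which gives the means of the stars.

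For the triangle, there are $27-9+3-1=20$ diagrams without faces of length two. Four of them have two faces of length three, and the others have a single face.

Multiplying by $Y$ amounts to differentiating in the covariance of $y_1$, in the direction $2C_a^3/t_2$. The twenty diagrams then contribute $(16t_3t_5+64t_8)/t_2^4$. In addition, the derivative can fall on a face of length two along either triangle edge at vertex $1$. Each edge contributes $(2t_4/t_2^2)^2$ in this way. This gives the last mean.

**Variances.** Disjoint copies of $F$ are independent. A fraction $O(p^{-j})$ of the pairs of copies share exactly $j\ge1$ vertices. It suffices to show that every diagram for such a pair costs at least $v-j$.

Use the edges of the two copies as ribbons. A component containing an unshared vertex has a face of length at least three, and so has cost at least one. By (3), its cost is then at least $(v(\Sigma)-1)/2$. These components connect the $2(v-j)$ unshared vertices to the shared ones. The sum of $v(\Sigma)-1$ over them is therefore at least $2(v-j)$, as required. □

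## Appendix B. Proof of Theorem 4

Averaging $Z$ over permutations of the observations preserves both means and does not increase either variance. The result is a $U$-statistic $U_n$ of order $r$. Let $U_m$ be the same $U$-statistic on the first $m=\lfloor\frac12\min(c_0,c_*)p\rfloor$ observations. It has the same means as $U_n$.

Under either law, the Hoeffding decomposition gives
$$\operatorname{var}U_m=\sum_{j=1}^r\binom rj^2\binom mj^{-1}\sigma_j^2,$$
where the $\sigma_j^2\ge0$ do not depend on $m$. Hence
$$\operatorname{var}U_m\le\Big(\frac n{m-r}\Big)^r\operatorname{var}U_n\le K^r\operatorname{var}Z .$$
By Theorem 1, the two laws of the kernel matrix of $m$ observations are at Hellinger distance $O(p^{-1/2})$. Applying (2) to $U_m$ finishes the proof. □
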